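\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HM}{\mathcal{H}^{\mathcal{M}}}
\newcommand{\Hh}{\hat{\mathcal{H}}}
\newcommand{\Q}{\mathbf{Q}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ext}{Ext}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{\Large\textbf{Sparse Hessian Splines of Arbitrary Accuracy for Every Design}}
\author{Claude}
\date{Autonomous unpublished manuscript}
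\maketitle

\begin{abstract}
At $N$ data points, the bending energy penalty of a smoothing spline on a manifold is a dense $N\times N$ matrix. The Hessian spline algorithm replaces it by a sum of squared finite differences, each involving $K$ points. We prove that a replacement of this form exists to any prescribed relative accuracy, with $K$ independent of the number and position of the points. On a compact Riemannian manifold of dimension at most three, the whole range in which the spline exists, the exact penalty is within a factor $1\pm\varepsilon$ of a sum of $O(N/\varepsilon^2)$ squared differences on $\varepsilon^{-O(1)}$ points each. The manifold may be curved and have boundary, and classical thin-plate splines are also covered. Thus one matrix with $O_\varepsilon(N)$ nonzero entries approximates the true spline for all responses, weights and smoothing parameters. Earlier formulas of this kind, from Whitney extension theory, lose a fixed constant factor and so do not determine the estimator. The proof unfolds the design into an electrical network on a forest and combines the Markov type inequality for trees with random sampling.
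\end{abstract}

\section{Introduction}

Let $\M$ be a compact connected Riemannian manifold of dimension $d\le3$, possibly with smooth boundary, and let $\mu$ be a measure whose density is bounded above and away from zero. The bending energy of $F\in W_2^2(\M)$ is
\begin{equation*}
\HM(F)=\int_\M\norm{\Hess_F(p)}_F^2\,d\mu(p).
\end{equation*}
A \textit{design} is a set $\mathbf P=\{p_1,\dots,p_N\}$ of distinct points of $\M$. Given responses $y_i$, weights $w_i>0$ and $\lambda>0$, the smoothing spline $\hat f^{SS}$ minimizes $\sum_iw_i(y_i-F(p_i))^2+\lambda\HM(F)$. Define the \textit{exact penalty matrix} $\Q$ by
\begin{equation}\label{Q}
f^\top\Q f=\min\{\HM(F):F(p_i)=f_i,\ i=1,\dots,N\},\qquad f\in\R^N.
\end{equation}
With $\mathbf W=\diag(w_i)$, the fitted values are $\hat f^{SS}(\mathbf P)=(\mathbf W+\lambda\Q)^{-1}\mathbf W\mathbf y$.

The matrix $\Q$ is dense. Kim \cite{kim} proposed the \textit{Hessian spline}
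\begin{equation}\label{HS}
\hat g^{HS}=(\mathbf W+\lambda\Hh)^{-1}\mathbf W\mathbf y,\qquad f^\top\Hh f=\sum_l\xi_l(f)^2,
\end{equation}
in which each $\xi_l$ is a \textit{$K$-point stencil}, that is, a linear functional involving at most $K$ of the values $f_i$. The stencils of \cite{kim} are the nearest-neighbor Hessian estimates of Donoho and Grimes \cite{hlle}, and they are justified by Taylor expansion of a fixed smooth function on a random design. Such an expansion does not control the minimizer, which is selected from all of $\R^N$. What does control it is an inequality between quadratic forms,
\begin{equation}\label{goal}
(1-\varepsilon)\Q\preceq\Hh\preceq(1+\varepsilon)\Q.
\end{equation}

We ask whether any choice of stencils of bounded size can achieve (\ref{goal}). In Sections 3 and 4 we show that the answer is yes for every design, with $K\le\varepsilon^{-C}$ and $O(N/\varepsilon^2)$ stencils. The points may cluster at arbitrarily many scales, leave large holes, or lie arbitrarily close to curves and surfaces. In Section 5 we deduce that (\ref{HS}) then approximates the true spline, also when $\M$ is replaced by a fitted manifold, and we show that nearest-neighbor stencils cannot give such a result. Our theorem concerns the existence of $\Hh$. We do not obtain a fast algorithm for constructing it.

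\bigskip
The closest earlier work is in Whitney extension theory. Israel \cite{israel} asked whether the least value of $\int|\nabla^2F|^p$ among interpolants of $N$ values in the plane is comparable to a sum of $O(N)$ $p$-th powers of stencils of bounded size. Shvartsman \cite{shv14} proved this for $p>2$ with six-point stencils, and the recent preprint \cite{planar} gives planar trace formulas for $1<p<2$. Fefferman, Israel and Luli \cite{fil} treat all orders and dimensions for $p>d$, allowing auxiliary functionals of unbounded size. These formulas hold up to a fixed constant factor. In Whitney problems such a loss can be unavoidable: Fefferman and Klartag \cite{fk} showed that the finiteness principle for $C^2(\R^2)$ fails with constant $1+\varepsilon$. As far as we know, (\ref{goal}) is new even for thin-plate splines in the plane.

On the computational side, discrete bending energies have served as preconditioners since \cite{dlr}; see \cite{go} for a recent sparse preconditioner. Finite element methods \cite{lrl} obtain sparse matrices by adding unknowns on a mesh. Sch\"afer, Katzfuss and Owhadi \cite{sko} approximate inverse Green's matrices using $O(N\log^d(N/\varepsilon))$ entries, under a homogeneity assumption on the design. Ye and Zhi \cite{yz} give conditions under which the matrix of \cite{hlle} has the correct null space.

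Our proof uses several known ideas. The induction on the dimension of affine constraints is an $L^2$ version of Shvartsman's argument for Lipschitz selections \cite{shv01}, and the use of selections for gradients follows \cite{shv14}. A link between second order extension problems and trees appears in \cite{ci}. Markov type is due to Ball \cite{ball}, and the sampling step is Maurey's empirical method \cite{pisier}.

Throughout, $C$ and $c$ denote positive constants which may depend on $\M$ and the bounds on the density of $\mu$, but never on the design or on $\varepsilon$. We write $a\asymp b$ if $ca\le b\le Ca$.

\section{Theory}

\subsection{Electrical Networks}

A \textit{network} is a finite set $V$ with symmetric conductances $c_{xy}\ge0$. Sums weighted by conductances run over unordered pairs. A \textit{tree metric} on $V$ is the pullback of the path distance under a map from $V$ to a finite tree with nonnegative edge lengths; it may vanish on distinct points.

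\begin{thm}[Markov type of trees \cite{npss}]\label{markov}
There is an absolute constant $C$ such that, for every tree metric $\rho$ on $V$, every stationary reversible Markov chain $(Z_n)$ on $V$ and every $n\ge0$,
\begin{equation*}
\mathbb E\,\rho(Z_0,Z_n)^2\le Cn\,\mathbb E\,\rho(Z_0,Z_1)^2.
\end{equation*}
\end{thm}

Attach finitely many \textit{springs} $j$ to a network, at vertices $x_j$ and with stiffnesses $\kappa_j>0$. Part (a) below is the classical Kron reduction.

\begin{lemma}\label{kron}
There are conductances $c'_{ij}\ge0$ on the set of springs with the following properties.
\begin{enumerate}
\item[(a)] For all vectors $u_j\in\R^d$,
\begin{equation*}
\min_{g:V\to\R^d}\Big(\sum c_{xy}|g_x-g_y|^2+\sum_j\kappa_j|g_{x_j}-u_j|^2\Big)=\sum c'_{ij}|u_i-u_j|^2.
\end{equation*}
\item[(b)] If $\rho$ is a tree metric on $V$ and $t_j\ge0$, then $\rho'(i,j)=t_i+\rho(x_i,x_j)+t_j$, $i\ne j$, defines a tree metric on the springs, and
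\begin{equation*}
\sum c'_{ij}\rho'(i,j)^2\le C\Big(\sum c_{xy}\rho(x,y)^2+\sum_j\kappa_jt_j^2\Big).
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Discard the components that carry no spring. Let $\Delta\succeq0$ be the network Laplacian, let $m$ be the diagonal matrix with entries $m_x=\sum_{j:x_j=x}\kappa_j$, and put
\begin{equation*}
G=(\Delta+m)^{-1},\qquad c'_{ij}=\kappa_i\kappa_jG_{x_ix_j}.
\end{equation*}
The minimum in (a) is $\sum_j\kappa_j|u_j|^2-\sum_i\sum_jc'_{ij}u_i\cdot u_j$, with diagonal terms included. Since $Gm\mathbf1=\mathbf1$, we have $\sum_jc'_{ij}=\kappa_i$, and (a) follows.

Suppose first that all $m_x>0$. For large $\tau$, the matrix $P=I-\tau^{-1}m^{-1}\Delta$ is stochastic and reversible, with $m_xP_{xy}=c_{xy}/\tau$ for $x\ne y$. Moreover
\begin{equation*}
Gm=(I+\tau(I-P))^{-1}=\sum_{n\ge0}\frac{\tau^n}{(1+\tau)^{n+1}}P^n.
\end{equation*}
The coefficients form a probability distribution with mean $\tau$. Hence $G$ has nonnegative entries, and Theorem \ref{markov} gives
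\begin{equation*}
\sum_x\sum_ym_xG_{xy}m_y\,\rho(x,y)^2\le C\sum c_{xy}\rho(x,y)^2.
\end{equation*}
Both conclusions extend to general $m$ by continuity. The metric $\rho'$ comes from attaching leaves of lengths $t_j$ to the tree. Now (b) follows from $\rho'(i,j)^2\le3(t_i^2+\rho(x_i,x_j)^2+t_j^2)$ and $\sum_jc'_{ij}=\kappa_i$.
\end{proof}

\subsection{Tame Operators}

A \textit{block space} is a Hilbert space with a fixed finite orthogonal decomposition. The blocks of $\R^m$ are its coordinates. For an operator $T=(T_{ij})$ between block spaces, the \textit{regular norm} $\norm T_r$ is the $\ell^2$ operator norm of the nonnegative matrix $(\norm{T_{ij}})$.

This norm dominates $\norm T$, is submultiplicative, and is invariant under adjoints. It equals $\norm T$ if $T$ has rank one. We have $\norm T_r\le k\norm T$ if $T$ has rank at most $k$, or if each block row and block column has at most $k$ nonzero entries.

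\begin{defn}
An operator $T$ is \textit{tame}, with constant $C$, if for every $n\ge1$ there is an operator $T^{(n)}$ with $\norm{T-T^{(n)}}\le2^{-n}$ and $\norm{T^{(n)}}_r\le C^n$.
\end{defn}

When we call an operator tame, we always mean that its constant is independent of the design. The next lemma is in the spirit of the decay estimates for inverses of band matrices \cite{dms}.

\begin{lemma}\label{tame}
The sum and product of two tame operators are tame, as is the adjoint of a tame operator. If $T$ is tame and $\norm{Tx}\ge c\norm x$ on $(\ker T)^\perp$, then the pseudoinverse $T^+$ is tame, and hence so are the orthogonal projections $T^+T$ and $TT^+$. The new constants depend only on the old ones and on $c$.
\end{lemma}

\begin{proof}
The first sentence follows from the definition. Next let $U$ be tame with $\norm U\le q<1$. Write $U=\sum_{k\ge1}U_k$, where $U_1=U^{(n_0)}$ and $U_k=U^{(n_0+k-1)}-U^{(n_0+k-2)}$ for $k\ge2$. If $n_0$ is large and $t>1$ is close to 1, both depending only on $q$, then
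\begin{equation*}
\sum_kt^k\norm{U_k}\le\frac{1+q}2,\qquad\norm{U_k}_r\le C^k.
\end{equation*}
Regroup the Neumann series as $(I-U)^{-1}=I+\sum_{n\ge1}V_n$, where $V_n$ is the sum of the products $U_{k_1}\cdots U_{k_s}$ with $k_1+\dots+k_s=n$. There are at most $2^n$ such products, so $\norm{V_n}_r\le(2C)^n$. Also $\norm{V_n}\le2t^{-n}/(1-q)$. Truncating the series shows that $(I-U)^{-1}$ is tame.

If $S$ is tame with $\norm{S^{-1}}\le C$, apply this to $U=I-aS^*S$ for a small constant $a>0$. It follows that $S^{-1}=a(I-U)^{-1}S^*$ is tame. The same argument works over $\mathbb C$.

Finally, the spectrum of $T^*T$ lies in $\{0\}\cup[c^2,C]$. The projection $P$ onto $\ker T$ is therefore the average of $\zeta(\zeta-T^*T)^{-1}$ over the circle $|\zeta|=c^2/2$. These operators are tame with a common constant, and so are their convex combinations. Approximating the average by Riemann sums and taking real parts shows that $P$ is tame. Hence so is $T^+=(T^*T+P)^{-1}T^*$.
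\end{proof}

\subsection{Sparse Quadratic Forms}

A quadratic form on $\R^N$ is \textit{$K$-sparse} if it is a finite sum of squares of $K$-point stencils. In the terminology of \cite{bcpt}, it has factor width at most $K$.

\begin{lemma}\label{sample}
Let the rows of $D:\R^N\to\R^m$ be $k$-point stencils, let $B$ be a tame operator from $\R^m$ to a block space, and suppose that $\norm{Df}\le C\norm{BDf}$ for all $f$. Then for $0<\varepsilon\le1/2$ there is a $k\varepsilon^{-C}$-sparse form within a factor $1\pm\varepsilon$ of $\norm{BDf}^2$.
\end{lemma}

\begin{proof}
Choose $B'$ with $\norm{B'}_r\le a:=\varepsilon^{-C}$, so close to $B$ that $\norm{B'Df}^2$ is within a factor $1\pm\varepsilon/2$ of $\norm{BDf}^2$. Put $b_{ij}=\lVert B'_{ij}\rVert$ and omit zero rows. The positive vector $t=\sum_{s\ge0}(b^\top b/2a^2)^s\mathbf1$ satisfies $b^\top bt\le2a^2t$ entrywise. Thus $\pi_{ij}=b_{ij}t_j/(bt)_i$ satisfies
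\begin{equation*}
\sum_j\pi_{ij}=1,\qquad\sum_{i:b_{ij}>0}\frac{b_{ij}^2}{\pi_{ij}}\le2a^2.
\end{equation*}
For each $i$, draw $j_1,\dots,j_n$ independently from $(\pi_{ij})_j$ and set
\begin{equation*}
Z_i(f)=\frac1n\sum_{s=1}^n\frac{B'_{ij_s}(Df)_{j_s}}{\pi_{ij_s}},\qquad q(f)=\sum_i\mathbb E\norm{Z_i(f)}^2.
\end{equation*}
Each realization of $\norm{Z_i(f)}^2$ is a nonnegative quadratic form in at most $kn$ coordinates of $f$, so $q$ is $kn$-sparse. Since $\mathbb EZ_i(f)=(B'Df)_i$, summing the variances gives
\begin{equation*}
0\le q(f)-\norm{B'Df}^2\le\frac{2a^2}n\norm{Df}^2.
\end{equation*}
Take $n=\lceil Ca^2/\varepsilon\rceil$.
\end{proof}

\begin{lemma}\label{elim}
If $q$ is $K$-sparse and $z\in\R^N$, then $f\mapsto\min_tq(f-tz)$ is $2K$-sparse.
\end{lemma}

\begin{proof}
Write $q=\sum\xi_i^2$. If $q(z)=0$, the minimum is $q(f)$. Otherwise, by Lagrange's identity, it equals $q(z)^{-1}\sum_{i<j}(\xi_i(z)\xi_j(f)-\xi_j(z)\xi_i(f))^2$.
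\end{proof}

The number of stencils will be controlled by the following result.

\begin{thm}[Batson, Spielman and Srivastava \cite{bss}]\label{bss}
Let $\xi_1,\dots,\xi_m$ be linear functionals on $\R^N$ and let $0<\varepsilon<1$. There are $s_l\ge0$, at most $\lceil N/\varepsilon^2\rceil$ of them nonzero, such that
\begin{equation*}
(1-\varepsilon)^2\sum\xi_l^2\le\sum s_l\xi_l^2\le(1+\varepsilon)^2\sum\xi_l^2.
\end{equation*}
\end{thm}

\section{Sparse Manifold Splines}

Besides the compact manifolds of Section 1, we allow $\M=\R^d$ with Lebesgue measure. In that case the minimum in (\ref{Q}) is over functions with square integrable Hessian, and $\Q$ is the penalty matrix of the thin-plate spline. Our main result, proved in the next Section, is as follows.

\begin{thm}\label{main}
Let $d\le3$. There is a constant $C=C(\M,\mu)$ such that, for every $0<\varepsilon\le1/2$, every $N$ and every design of $N$ points in $\M$, there exist at most $CN/\varepsilon^2$ stencils $\xi_l$, each on at most $\varepsilon^{-C}$ points, with
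\begin{equation*}
(1-\varepsilon)\,f^\top\Q f\le\sum_l\xi_l(f)^2\le(1+\varepsilon)\,f^\top\Q f\qquad\text{for all }f\in\R^N.
\end{equation*}
\end{thm}

The associated matrix $\Hh$ has at most $N\varepsilon^{-C'}$ nonzero entries. It has the same null space as $\Q$, and all its eigenvalues agree with those of $\Q$ to relative accuracy $\varepsilon$.

The theorem is not a formal consequence of a sparse formula with a constant factor. For example, let $N\ge2$ be a power of 2, and let $H$ be the Sylvester--Hadamard matrix with entries $\pm N^{-1/2}$. Then $H$ is symmetric, $H^2=I$ and $\tr H=0$. The matrix $Q=2I+H$ lies between the 1-sparse forms $I$ and $3I$. If a $K$-sparse $\Hh$ is within a factor $1\pm\varepsilon$ of $Q$, then
\begin{equation*}
(1-3\varepsilon)N\le\tr(H\Hh)\le KN^{-1/2}\tr\Hh\le2(1+\varepsilon)K\sqrt N.
\end{equation*}
Already for $\varepsilon=1/6$, this forces $K\ge\sqrt N/5$.

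We must therefore exclude cancellation of this kind in the spline. We will show that the Hessian of the optimal interpolant is a tame function of a family of $2^{d+1}$-point stencils, and then apply Lemma \ref{sample}. The difficulty lies in the gradient. Where the design is close to a line or a plane, nearby values carry little information about the transverse derivative, and the spline infers it from arbitrarily many distant points. We model this inference by a network whose potentials are the unknown gradients.

\section{Stencils from Trees}

In Sections 4.1 and 4.2, all constants depend only on $d$.

\subsection{Pinned Forests}

A \textit{pinned forest} is a finite forest with vertex set $V$, oriented edges $e=(x,y)$ of conductance $c_e>0$, and finitely many \textit{pins} $j$. Each pin has a vertex $x_j$ and a nonzero vector $\beta_j\in\R^d$. Define
\begin{equation*}
L:(\R^d)^V\to Y:=(\R^d)^{\rm edges}\oplus\R^{\rm pins},\qquad Lv=\big((\sqrt{c_e}\,(v_x-v_y))_e,\ (\beta_j\cdot v_{x_j})_j\big).
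\end{equation*}
The blocks of $Y$ are its scalar coordinates.

\begin{prop}\label{forest}
There is a matrix $\Phi$ acting on $Y$ such that $\norm{\Phi h}\asymp\dist(h,\ran L)$ for all $h$, $\norm\Phi_r\le C$, and each row of $\Phi$ involves at most $2^d$ pin coordinates.
\end{prop}

\begin{proof}
A \textit{system of dimension $k$} is a network with springs, in which spring $j$ has an affine \textit{target} $A_j(h)=\alpha_j(h)+U_j\subset\R^d$. Here $U_j$ is a fixed $k$-dimensional subspace and $\alpha_j:Y\to U_j^\perp$ is linear. Its energy is
\begin{equation*}
\mathcal E(h)=\min_g\Big(\sum c_{xy}|g_x-g_y|^2+\sum_j\kappa_j\dist(g_{x_j},A_j(h))^2\Big).
\end{equation*}
We call the system \textit{controlled} if, for every $\bar h\in Y$ with nonnegative entries, there are a tree metric $\rho$ and numbers $t_j\ge0$ such that:
\begin{enumerate}
\item[(C1)] $\sum c_{xy}\rho(x,y)^2+\sum\kappa_jt_j^2\le C\lVert\bar h\rVert^2$;
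\item[(C2)] whenever $|h|\le\bar h$ entrywise, some $g$ satisfies $|g_x-g_y|\le\rho(x,y)$ for all $x,y$, and $\dist(g_{x_j},A_j(h))\le t_j$ for all $j$.
\end{enumerate}

\textit{The initial system.} Write $h=((a_e),(r_j))$. Fix a root in each component of the forest. Let $w=w(h)$ vanish at the roots and satisfy $\sqrt{c_e}(w_x-w_y)=a_e$ on every edge. Substituting $v=w-g$ shows that $\dist(h,\ran L)^2$ is the energy of the system of dimension $d-1$ on the forest with
\begin{equation*}
\kappa_j=|\beta_j|^2,\qquad A_j(h)=\{u:\beta_j\cdot u=\beta_j\cdot w_{x_j}-r_j\}.
\end{equation*}
Each target involves one pin coordinate. To see that the system is controlled, glue the roots together, give edge $e$ the length $|\bar a_e|/\sqrt{c_e}$, and take $t_j=\bar r_j/|\beta_j|$ and $g=w$.

\textit{Lowering the dimension.} Consider a controlled system of dimension $k$. By Lemma \ref{kron}(a),
\begin{equation}\label{hard}
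\mathcal E(h)=\min\Big\{\sum c'_{ij}|u_i-u_j|^2:u_i\in A_i(h)\text{ for all }i\Big\}.
\end{equation}
Orient each pair $e=(i,j)$. By the singular value decomposition, $U_i$ has an orthonormal basis $b_1,\dots,b_k$ whose projections to $U_j^\perp$ are orthogonal. Let $\sigma_1,\dots,\sigma_k$ be their lengths. Completing squares gives
\begin{equation}\label{squares}
\dist(u,A_j)^2=\dist(A_i,A_j)^2+\sum_{s:\sigma_s>0}\sigma_s^2(b_s\cdot u-\tau_s)^2,\qquad u\in A_i,
\end{equation}
where $\tau_s$ is linear in $\alpha_i-\alpha_j$. For $\sigma_s>0$, put $A_{e,s}=\{u\in A_i:b_s\cdot u=\tau_s\}$.

Define a new system whose vertices are the old springs, with conductances $c'$. Whenever $c'_e\sigma_s^2>0$, attach to $i$ a spring with this stiffness and target $A_{e,s}$. The new system has dimension $k-1$; if $k=0$, it has no springs and zero energy. Call its energy $\mathcal E'$, and put $\mathcal R(h)=\sum c'_{ij}\dist(A_i,A_j)^2$. We claim that
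\begin{equation}\label{step}
\tfrac12(\mathcal R+\mathcal E')\le\mathcal E\le2(\mathcal R+\mathcal E').
\end{equation}

For the first inequality, use the minimizer of (\ref{hard}) as a competitor for $\mathcal E'$, and apply (\ref{squares}) with $\dist(u_i,A_j)\le|u_i-u_j|$.

For the second, let $g$ minimize $\mathcal E'$, let $\pi_i$ be the orthogonal projection onto $A_i$, and set $u_i=\pi_ig_i$. Since $\dim U_i=\dim U_j$, the projection from $U_i^\perp$ to $U_j$ has norm $\max_s\sigma_s$, interpreted as zero when $k=0$. Therefore
\begin{align*}
|u_i-\pi_jg_i|^2&=\dist(u_i,A_j)^2+|\pi_ju_i-\pi_jg_i|^2\\
&\le\dist(A_i,A_j)^2+\sum_{s:\sigma_s>0}\sigma_s^2\big((b_s\cdot u_i-\tau_s)^2+|u_i-g_i|^2\big)\\
&=\dist(A_i,A_j)^2+\sum_{s:\sigma_s>0}\sigma_s^2\dist(g_i,A_{e,s})^2.
\end{align*}
Together with $|\pi_jg_i-u_j|\le|g_i-g_j|$, this proves (\ref{step}).

\textit{Keeping control.} Given $\bar h$, take $\rho$ and $t_j$ for the old system, and form $\rho'$ as in Lemma \ref{kron}(b). Then $\sum c'_{ij}\rho'(i,j)^2\le C\lVert\bar h\rVert^2$. If $|h|\le\bar h$ and $g$ is given by (C2), the points $u_j=\pi_jg_{x_j}$ satisfy $|u_i-u_j|\le\rho'(i,j)$. By (\ref{squares}),
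\begin{equation}\label{control}
\dist(A_i,A_j)\le\rho'(i,j),\qquad\dist(u_i,A_{e,s})\le\rho'(i,j)/\sigma_s.
\end{equation}
Thus the new system is controlled by $\rho'$ and the lengths $\rho'(i,j)/\sigma_s$.

The form $\mathcal R$ is the sum of squares of the coordinates of the vectors $\sqrt{c'_{ij}}\,P_{(U_i+U_j)^\perp}(\alpha_i-\alpha_j)$, where $P$ denotes orthogonal projection. Let $\phi(h)=\sum_b\phi_bh_b$ be one such coordinate. The metric $\rho'$ depends only on $\bar h$, so (\ref{control}) gives
\begin{equation*}
\sum_b|\phi_b|\bar h_b=\sup_{|h|\le\bar h}|\phi(h)|\le\sqrt{c'_{ij}}\,\rho'(i,j).
\end{equation*}
Squaring and summing shows that the matrix with these rows has regular norm at most $C$.

Apply this step for $k=d-1,\dots,0$, and let $\Phi$ consist of all the rows obtained. The norm equivalence follows from (\ref{step}). Each new target and each row depends on two old targets, so no row involves more than $2^d$ pin coordinates.
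\end{proof}

\subsection{Unfolding the Cube}

Let $\Omega=[0,1]^d$ with $d\le3$, and let $E\subset\Omega$ be a finite set containing the corners. In this subsection, \textit{data} are functions $f:E\to\R$ vanishing at the corners, and distances between points of $\Omega$ are taken in the maximum norm. Let $\omega(x)$ be a point of $E$ nearest to $x$, and let $\delta(x)$ be the distance to the second nearest. The function $\delta$ is positive, 1-Lipschitz, and at most 1 on $\Omega$.

Let $\mathcal W$ be the family of maximal closed dyadic cubes $R\subset\Omega$ on which $\delta\ge8\ell_R$, where $\ell_R$ is the side length. This is a finite tiling, and maximality gives $8\ell_R\le\delta\le18\ell_R$ on $R$. Call $R$ and $R'$ \textit{neighbors} if their concentric doubles $2R$ and $2R'$ meet. Their side lengths then differ by a factor of at most 2, so each cube has boundedly many neighbors. Fix a smooth partition of unity $\theta_R$ on $\Omega$ with $\supp\theta_R\subset2R$ and $|\nabla^k\theta_R|\le C\ell_R^{-k}$ for $k\le2$.

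Let $X$ be the block space $\bigoplus_{R\in\mathcal W}L^2(R;\R^{1+d+d^2})$. For $F\in W_2^2(\Omega)$, write $\mathsf jF=(F,\nabla F,\nabla^2F)\in X$ and $\norm F=\norm{\mathsf jF}$. Let $\mathcal V_R$ be the space of functions in $W_2^2(\Omega)$ vanishing on $E$ and outside $2R$.

\begin{prop}\label{cube}
There are a pinned forest, a linear map $\Gamma$ from data to $Y$, and a linear map $\Ext$ from $Y_0=\ran\Gamma+\ran L$ to $W_2^2(\Omega)$, with the following properties.
\begin{enumerate}
\item[(i)] The edge coordinates of $\Gamma f$ vanish, and each pin coordinate involves at most two values of $f$.
\item[(ii)] $\Ext(\Gamma f+Lv)=f$ on $E$, and $\mathsf j\circ\Ext$ is the restriction of a tame operator $\mathsf E:Y\to X$.
\item[(iii)] If $F\in W_2^2(\Omega)$ vanishes at the corners and $f=F|_E$, there are $v$ and $u_R\in\mathcal V_R$ such that
\begin{equation*}
F=\Ext(\Gamma f+Lv)+\sum_Ru_R,\qquad\norm{\Gamma f+Lv}^2+\sum_R\norm{u_R}^2\le C\norm F^2.
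\end{equation*}
\end{enumerate}
\end{prop}

\begin{proof}
\textit{Step 1: nodes.} A \textit{node} $z$ is a point of $\Omega\cap\ell_z\mathbb Z^d$ together with its spacing $\ell_z\in\{1,\frac12,\frac14,\dots\}$. Two nodes of equal spacing $\ell$ are \textit{adjacent} if they differ by $\pm\ell$ times a coordinate vector.

If $\ell_z<1$, we obtain a random \textit{parent} of spacing $2\ell_z$ as follows. Each coordinate that is an odd multiple of $\ell_z$ is moved by $\pm\ell_z$, with independent fair signs. Write $p(z,w)$ for the law of the parent. The parents of two adjacent nodes can be coupled so that they coincide with probability $1/2$ and are adjacent otherwise: use the same signs in the coordinates where the nodes agree.

Let $\delta^*(z)$ be the maximum of $\delta$ over the points of $\Omega$ within distance $\ell_z$ of $z$, and define the finite set
\begin{equation*}
\mathcal S=\{z:\delta(z)\le50\ell_z,\ \delta^*(z)\ge\ell_z/20\}.
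\end{equation*}
Call $z\in\mathcal S$ \textit{open} if $\ell_z<1$ and $\delta^*(z)\ge\ell_z/10$. For $z\in\mathcal S$, put
\begin{equation*}
B_z=\{x\in\Omega:|x-z|_\infty\le100\ell_z\},\qquad E_z=\{\omega(x):x\in\Omega\cap\tfrac12\ell_z\mathbb Z^d,\ |x-z|_\infty\le3\ell_z\}.
\end{equation*}
Then $E_z\subset B_z$ and $\#E_z\le C$. For $R\in\mathcal W$, fix a vertex $z_R$ of $R$ and regard it as a node of spacing $\ell_R$. We record four facts.

(S1) \textit{Every parent $w$ of an open node $z$ belongs to $\mathcal S$.} Indeed, $\delta(w)\le51\ell_z$ and $\delta^*(w)\ge\delta^*(z)\ge\ell_w/20$.

(S2) \textit{All nodes of spacing $\ell_R$ or $\ell_R/2$ within distance $4\ell_R$ of $z_R$ are open.} At these nodes, $4\ell_R\le\delta\le22\ell_R$.

(S3) \textit{If $z,z'\in\mathcal S$ are adjacent and $z$ is not open, then}
\begin{equation*}
\ell_z|u|\le C\max_{x,y\in E_z\cap E_{z'}}|u\cdot(x-y)|\qquad\text{for all }u\in\R^d.
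\end{equation*}
Take $z$ and one adjacent node in each coordinate direction. The map $\omega$ moves each of these points by less than $\ell_z/10$; if $\ell_z=1$, they are corners and do not move. Their images lie in $E_z\cap E_{z'}$. Up to signs, the $d$ differences from $\omega(z)$ form the matrix $\ell_z(I+T)$, where $\norm T\le d/5\le3/5$.

(S4) \textit{With $s=7/4$, every $\phi\in L^2(\Omega)$ satisfies}
\begin{equation*}
\sum_{z\in\mathcal S}\ell_z^d\Big(\frac1{|B_z|}\int_{B_z}|\phi|^s\Big)^{2/s}\le C\norm\phi_{L^2}^2.
\end{equation*}
Assign to $z$ a cube $R(z)\in\mathcal W$ containing a point where $\delta^*(z)$ is attained. Then $\ell_{R(z)}\asymp\ell_z$ and $R(z)\subset B_z$, so each cube is assigned boundedly often. On $R(z)$, the average above is at most $C$ times the Hardy--Littlewood maximal function of $|\phi|^s$. Now use the maximal theorem in $L^{2/s}$.

\bigskip
\textit{Step 2: the forest.} Its vertices are the chains $\gamma=(z_0,\dots,z_n)$ in $\mathcal S$ such that $z_0,\dots,z_{n-1}$ are open, $z_n$ is not open, and
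\begin{equation*}
\pi(\gamma):=\prod_{i<n}p(z_i,z_{i+1})>0.
\end{equation*}
By (S1), the weights $\pi(\gamma)$ of the chains starting at any fixed $z\in\mathcal S$ sum to 1. If $n\ge1$, join $\gamma$ to $\gamma^+=(z_1,\dots,z_n)$ by an edge of conductance $\pi(\gamma)\ell_{z_0}^{d-2}$. This graph is a forest, since each chain is joined to at most one shorter chain.

For each pair $x\ne y$ in $E_{z_0}$, place a pin at $\gamma$ with vector $(\pi(\gamma)\ell_{z_0}^{d-4})^{1/2}(x-y)$. Let the corresponding coordinate of $\Gamma f$ be $-(\pi(\gamma)\ell_{z_0}^{d-4})^{1/2}(f(x)-f(y))$, and let the edge coordinates be zero. This gives (i).

Given data $f$ and vectors $v=(v_\gamma)$, define
\begin{equation*}
\bar v_z=\sum_{\gamma:z_0=z}\pi(\gamma)v_\gamma,\qquad P_R(x)=f(\omega(z_R))+\bar v_{z_R}\cdot(x-\omega(z_R)),\qquad F_{f,v}=\sum_R\theta_RP_R.
\end{equation*}
A point of $E\cap2R$ is closer to $z_R$ than $\delta(z_R)$, so it equals $\omega(z_R)$. Hence $F_{f,v}=f$ on $E$.

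\bigskip
\textit{Step 3: a positive majorant.} For any $h\in Y$, let $h_\gamma$ collect the boundedly many coordinates belonging to the pins at $\gamma$ and to the edge $(\gamma,\gamma^+)$, if there is one. Put
\begin{equation*}
\eta_z=\ell_z^{-d/2}\sum_{\gamma:z_0=z}\sqrt{\pi(\gamma)}\,\norm{h_\gamma}_{\ell^1},\qquad\psi=\sum_{z\in\mathcal S}\eta_z\mathbf1_{B_z}.
\end{equation*}
Both are linear in the absolute values of the coordinates of $h$, with nonnegative coefficients. Cauchy--Schwarz gives $\sum\ell_z^d\eta_z^2\le C\norm h^2$. Integrating $\psi$ against $\phi\in L^2$ and using H\"older's inequality and (S4), we obtain
\begin{equation}\label{psi}
\norm\psi_{L^2}\le C\norm h\qquad\text{for all }h\in Y.
\end{equation}

Now take $h=\Gamma f+Lv$. Averaging over the chains that start at $z$ gives
\begin{align}
|f(x)-f(y)-\bar v_z\cdot(x-y)|&\le\ell_z^2\eta_z&&(z\in\mathcal S,\ x,y\in E_z),\label{res}\\
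\Big|\bar v_z-\sum_wp(z,w)\bar v_w\Big|&\le\ell_z\eta_z&&(z\text{ open}).\label{vert}
\end{align}
For adjacent $z,z'\in\mathcal S$, let $\Theta(z,z')=|\bar v_z-\bar v_{z'}|/\ell_z$. If one of the nodes is not open, (S3) and (\ref{res}) give $\Theta(z,z')\le C(\eta_z+\eta_{z'})$. If both are open, (\ref{vert}) and the coupling of parents give
\begin{equation*}
\Theta(z,z')\le\eta_z+\eta_{z'}+\max\Theta(w,w'),
\end{equation*}
where the maximum is over adjacent parents $w$ of $z$ and $w'$ of $z'$. Its coefficient is exactly 1, because the probability $1/2$ cancels the doubling of the spacing. Iterating, we find
\begin{equation}\label{horiz}
\Theta(z,z')\le C\sum\{\eta_w:w\in\mathcal S,\ \ell_w\ge\ell_z,\ |w-z|_\infty\le\ell_w\}.
\end{equation}

Let $R,R'$ be neighbors with $\ell=\ell_R\ge\ell_{R'}$. Then $|z_R-z_{R'}|_\infty\le3\ell$, so $\omega(z_R)$ and $\omega(z_{R'})$ both lie in $E_{z_R}$. By (\ref{res}), $|P_R-P_{R'}|\le\ell^2\eta_{z_R}$ at the point $\omega(z_{R'})$.

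To compare the gradients, join $z_R$ to $z_{R'}$ by a shortest lattice path if $\ell_{R'}=\ell$. Otherwise join it to each parent of $z_{R'}$ and use (\ref{vert}). These paths have bounded length and consist of open nodes by (S2), so (\ref{horiz}) applies to each step. Every node $w$ in the resulting bounds has $\ell_w\ge\ell/2$ and lies within $4\ell+\ell_w$ of $z_R$. Thus $B_w\supset R\cup R'$, and
\begin{equation*}
\ell^{-2}\sup_{R\cup R'}|P_R-P_{R'}|+\ell^{-1}|\nabla P_R-\nabla P_{R'}|\le C\inf_{R\cup R'}\psi.
\end{equation*}
On any cube $R$ we have $F_{f,v}=P_R+\sum_{R'}\theta_{R'}(P_{R'}-P_R)$. It follows that $\sup_R|\nabla^2F_{f,v}|\le C\inf_R\psi$, and hence
\begin{equation}\label{major}
\norm{\nabla^2F_{f,v}}_{L^2(R)}\le C|R|^{-1/2}\int_R\psi=:\sum_bt_{Rb}|h_b|.
\end{equation}
By (\ref{psi}), the nonnegative matrix $(t_{Rb})$ has operator norm at most $C$.

\bigskip
\textit{Step 4: proof of (ii).} The function $F_{f,v}$ vanishes at the corners, so $\norm{F_{f,v}}\le C\norm{\nabla^2F_{f,v}}_{L^2}\le C\norm h$. Thus $\Ext(h)=F_{f,v}$ is well defined and bounded on $Y_0$.

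The restriction of $\nabla^2\Ext(h)$ to $R$ lies in a fixed space of bounded dimension, spanned by the Hessians of the products of neighboring $\theta_{R'}$ with affine functions. Each of its coefficients in an orthonormal basis is a linear functional on $Y_0$ bounded by $\sum_bt_{Rb}|h_b|$. By the Hahn--Banach theorem, it extends to $Y$ with the same bound. This extends $\nabla^2\Ext$ to an operator on $Y$ of regular norm at most $C$.

For the remaining components $(F,\nabla F)$, extend $\Ext$ by zero on $Y_0^\perp$. By the Poincar\'e inequality, replacing $(F,\nabla F)$ by its averages on dyadic cubes of side $2^{-n}$ changes it by at most $C2^{-n}\norm F$ in $L^2$. The resulting operator has rank at most $C2^{nd}$. These components are therefore tame, and (ii) follows.

\bigskip
\textit{Step 5: proof of (iii).} Let $v_\gamma$ be the mean of $\nabla F$ over $B_{z_0}$, so that $\bar v_z$ is its mean over $B_z$. Put $m_z=(|B_z|^{-1}\int_{B_z}|\nabla^2F|^s)^{1/s}$. The sides of the box $B_z$ are comparable to $\ell_z$, and $2s>d$. The Sobolev and Poincar\'e inequalities therefore give
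\begin{equation}\label{sob}
|F(x)-F(y)-\bar v_z\cdot(x-y)|\le C\ell_z^2m_z\qquad(x,y\in B_z).
\end{equation}
If $w$ is a parent of an open node $z$, then $B_z\subset B_w$, so $|\bar v_z-\bar v_w|\le C\ell_wm_w$. Each node is a parent of at most $3^d$ nodes. Summing over chains and using (S4),
\begin{equation*}
\norm{\Gamma f+Lv}^2\le C\sum_{z\in\mathcal S}\ell_z^dm_z^2\le C\norm F^2.
\end{equation*}
Finally, $u_R=\theta_R(F-P_R)$ belongs to $\mathcal V_R$, and $\sum u_R=F-F_{f,v}$. By (\ref{sob}) and the interpolation inequality for first derivatives on $2R\cap\Omega$,
\begin{equation*}
\norm{u_R}^2\le C\big(\norm{\nabla^2F}_{L^2(2R\cap\Omega)}^2+\ell_R^dm_{z_R}^2\big).
\end{equation*}
Summing over $R$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
First let $\M$ be compact. Let $\mathcal N$ be the space of functions with vanishing Hessian. Such a function is determined by its value and differential at one point, so $\dim\mathcal N\le d+1$. Let $\Lambda$ be the $L^2(\mu)$ projection onto $\mathcal N$, and set
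\begin{equation*}
JF=(\Hess_F,\Lambda F)\in Z:=L^2(\mu;T^*\M\otimes T^*\M)\oplus\mathcal N.
\end{equation*}
By Rellich's theorem, $\norm{JF}\asymp\norm F_{W_2^2(\M)}$. Define $Q'(f)=\min\{\norm{JF}^2:F|_{\mathbf P}=f\}$. Then
\begin{equation}\label{null}
f^\top\Q f=\min_{\zeta\in\mathcal N}Q'(f-\zeta|_{\mathbf P}).
\end{equation}

\textit{Charts.} Independently of the design, fix finitely many charts $\varphi_i$, each mapping an open set $O_i\subset\M$ onto $(0,1)^d$ or $(0,1)^{d-1}\times[\frac12,1)$. Fix also $\chi_i\in C_c^\infty(O_i)$ with $\sum\chi_i^2=1$. Let $E_i$ consist of $\varphi_i(\mathbf P\cap O_i)$ and the corners of $\Omega$. Apply Propositions \ref{cube} and \ref{forest} to $E_i$, and mark the resulting objects with the index $i$.

For $f\in\R^N$, let $f^{(i)}$ be the data $(\chi_if)\circ\varphi_i^{-1}$, set to zero at the corners. For $F\in W_2^2(\M)$, extend $(\chi_iF)\circ\varphi_i^{-1}$ to a function $F^{(i)}\in W_2^2(\Omega)$ vanishing near the corners, with $\lVert F^{(i)}\rVert\le C\norm{JF}$. If $F$ interpolates $f$, then $F^{(i)}$ interpolates $f^{(i)}$. Moreover,
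\begin{equation}\label{patch}
F=\sum_i\chi_i\,(F^{(i)}\circ\varphi_i).
\end{equation}

\textit{Blocks.} Up to null sets, chart $i$ partitions $\M$ into the complement of $\supp\chi_i$ and the \textit{pieces} $\supp\chi_i\cap\varphi_i^{-1}(R)$, $R\in\mathcal W_i$. The cells of the common refinement of these partitions define the blocks of $Z$, with $\mathcal N$ as one further block.

On $\supp\chi_i$, the function $\delta_i\circ\varphi_i$ is comparable to the minimum of 1 and the geodesic distance to the second nearest design point. Indeed, $\varphi_i$ is bi-Lipschitz on a fixed neighborhood of this compact set, whose image stays away from $\partial\Omega$. Thus two pieces that meet come from cubes of comparable size. It follows that each piece consists of boundedly many cells.

By the product and chain rules, there is a bounded operator $T_i:X_i\to Z$ with
\begin{equation*}
T_i\,\mathsf ju=J\big(\chi_i\,(u\circ\varphi_i)\big),\qquad u\in W_2^2(\Omega).
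\end{equation*}
Its first component is a change of variable followed by a bounded pointwise linear map supported on $\supp\chi_i$. It therefore has boundedly many nonzero blocks in each row and column. The second component has rank at most $d+1$. Hence $\norm{T_i}_r\le C$.

\textit{Functions vanishing on the design.} Let $\mathcal V_0=\{F:F|_{\mathbf P}=0\}$. By Proposition \ref{forest} and Lemma \ref{tame}, the operator $\Phi_i^+$ is tame, and so is the orthogonal projection $\Pi_i=\Phi_i^+\Phi_i$ onto $(\ran L_i)^\perp$. On the block space $\bigoplus_i(Y_i\oplus\bigoplus_R\mathcal V_{i,R})$, with each $\mathcal V_{i,R}$ a single block, define
\begin{equation*}
S\big((h_i),(u_{i,R})\big)=\sum_iT_i\Big(\mathsf E_i(I-\Pi_i)h_i+\sum_R\mathsf ju_{i,R}\Big).
\end{equation*}
The inner sum over $R$ has bounded regular norm, because cubes have boundedly many neighbors. Thus $S$ is tame.

Since $(I-\Pi_i)h_i\in\ran L_i$, Proposition \ref{cube}(ii) shows that $\ran S\subset J\mathcal V_0$. Conversely, if $F\in\mathcal V_0$, then (\ref{patch}) and Proposition \ref{cube}(iii) provide a preimage of $JF$ of norm at most $C\norm{JF}$. Lemma \ref{tame} now shows that the orthogonal projection $\Pi_0=SS^+$ of $Z$ onto $J\mathcal V_0$ is tame.

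\textit{Factorization.} Put $Df=(\Phi_i\Gamma_if^{(i)})_i$. By Propositions \ref{forest} and \ref{cube}(i), the rows of $D$ are $2^{d+1}$-point stencils. Applying Proposition \ref{cube}(iii) to the localizations of the optimal interpolant gives
\begin{equation*}
\norm{Df}^2\le C\sum_i\dist(\Gamma_if^{(i)},\ran L_i)^2\le CQ'(f).
\end{equation*}
Since $\Pi_i\Gamma_if^{(i)}\in\Gamma_if^{(i)}+\ran L_i$, the function
\begin{equation*}
F_f=\sum_i\chi_i\,\big(\Ext_i(\Pi_i\Gamma_if^{(i)})\circ\varphi_i\big)
\end{equation*}
interpolates $f$. All other interpolants differ from it by an element of $\mathcal V_0$. We obtain the exact identity
\begin{equation*}
Q'(f)=\norm{(I-\Pi_0)JF_f}^2=\norm{BDf}^2,\qquad B\big((x_i)_i\big)=(I-\Pi_0)\sum_iT_i\mathsf E_i\Phi_i^+x_i,
\end{equation*}
in which $B$ is tame.

\textit{Sparsification.} Lemma \ref{sample} gives an $\varepsilon^{-C}$-sparse form within a factor $1\pm\varepsilon/4$ of $Q'$. Apply Lemma \ref{elim} successively to a basis of $\mathcal N$. By (\ref{null}), the result is within the same factor of $\Q$, and the stencil size has grown by a factor of at most $2^{d+1}$. Theorem \ref{bss}, with parameter $\varepsilon/8$, leaves at most $\lceil64N/\varepsilon^2\rceil$ stencils and a total error within $1\pm\varepsilon$. This proves the compact case.

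\textit{Euclidean space.} Dilating a design in $\R^d$ multiplies $\Q$ by a constant, so we may place the design in the ball of radius $2^{-n}$ about the origin. Let $\Q_1$ be its penalty matrix on the closed unit ball. We claim that
\begin{equation*}
\Q_1\preceq\Q\preceq(1+C/n)\Q_1.
\end{equation*}
The first inequality follows by restriction. For the second, let $F$ be an interpolant on the ball. If $d=1$, extend it linearly. If $d\ge2$, one of the $n$ dyadic shells between radii $2^{-n}$ and 1 carries at most a fraction $1/n$ of its energy. Across this shell, use a cutoff to pass from $F$ to the affine function $\zeta$ for which $F-\zeta$ and its gradient have mean zero on the shell, and continue by $\zeta$ outside. By the Poincar\'e inequality, this adds at most $C$ times the energy in the shell. The claim follows. Now take $n$ large and apply the compact case to the unit ball with $\varepsilon/2$.
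\end{proof}

\section{Hessian Splines}

\subsection{The Algorithm}

Given $\Q$, one can search for $\Hh=\sum_{|I|\le K}M_I$, where each $M_I$ is positive semidefinite and supported on $I\times I$, subject to (\ref{goal}). This is a semidefinite program of size $N^{O(K)}$, and Theorem \ref{main} says that it is feasible for $K=\lfloor\varepsilon^{-C}\rfloor$. Diagonalizing the $M_I$ and applying Theorem \ref{bss} leaves $O(N/\varepsilon^2)$ stencils, at the cost of a constant multiple of $\varepsilon$.

This is done once for each design. The same matrix is then used in (\ref{HS}) for all responses, for every value of $\lambda$, and for every step of a reweighting scheme such as that of \cite{kim}. We leave open the best exponent $C$, and whether $\Hh$ can be found in nearly linear time.

\subsection{Approximation Error}

Write $\norm u_{\mathbf w}^2=u^\top\mathbf Wu$.

\begin{cor}\label{error}
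If $\Hh$ satisfies (\ref{goal}) with $\varepsilon\le1/2$, then for all responses, weights and $\lambda>0$,
\begin{equation*}
\lVert\hat g^{HS}-\hat f^{SS}(\mathbf P)\rVert_{\mathbf w}^2\le\frac{\varepsilon^2}2\,\lambda\HM(\hat f^{SS})\le\frac{\varepsilon^2}8\norm{\mathbf y}_{\mathbf w}^2.
\end{equation*}
Suppose further that $\mathbf W=I$ and $y_i=F_0(p_i)+e_i$, with uncorrelated centered errors of variance $\sigma^2$. Then, with $\mathbf S=(I+\lambda\Q)^{-1}$,
\begin{equation*}
\mathbb E\,\lVert\hat g^{HS}-\hat f^{SS}(\mathbf P)\rVert^2\le\frac{\varepsilon^2}2\big(\lambda\HM(F_0)+\sigma^2\tr\mathbf S\big).
\end{equation*}
\end{cor}

\begin{proof}
Put $f=\hat f^{SS}(\mathbf P)$ and $u=\hat g^{HS}-f$. Then $(\mathbf W+\lambda\Hh)u=\lambda(\Q-\Hh)f$. Multiplying by $u^\top$ and using (\ref{goal}) gives
\begin{equation*}
\norm u_{\mathbf w}^2\le\lambda\varepsilon(u^\top\Q u)^{1/2}(f^\top\Q f)^{1/2}-\lambda(1-\varepsilon)u^\top\Q u\le\frac{\lambda\varepsilon^2}{4(1-\varepsilon)}f^\top\Q f.
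\end{equation*}
Also $\lambda\HM(\hat f^{SS})=\lambda f^\top\Q f=f^\top\mathbf W(\mathbf y-f)\le\norm{\mathbf y}_{\mathbf w}^2/4$. When $\mathbf W=I$, this quantity is $\mathbf y^\top\mathbf S(I-\mathbf S)\mathbf y$. The last claim follows because $\mathbf S(I-\mathbf S)$ is dominated by both $\lambda\Q$ and $\mathbf S$.
\end{proof}

The quantity $\lambda\HM(F_0)+\sigma^2\tr\mathbf S$ is the usual upper bound for the squared bias plus variance of the true spline. The squared error caused by sparsity is thus a fraction $\varepsilon^2/2$ of that bound, at every sample size.

\subsection{Robustness}

In manifold learning, $\Q$ would be computed on a manifold fitted to the data. The required accuracy of the fit does not depend on $N$ or on the separation of the points.

\begin{cor}
Let $\M\subset\R^n$ be a compact connected submanifold without boundary, of dimension at most 3, and let $0<\varepsilon\le1/10$. Let $\tilde\M=\Psi(\M)$, where $\Psi$ is smooth, fixes the design points, and satisfies $\norm{\Psi-\mathrm{id}}_{C^2}\le c\varepsilon$. Give both manifolds their volume measures, and let $\tilde\Q$ be the penalty matrix on $\tilde\M$. Then some sum of $CN/\varepsilon^2$ squares of $\varepsilon^{-C}$-point stencils is within a factor $1\pm3\varepsilon$ of $\tilde\Q$, and every such sum is within a factor $1\pm5\varepsilon$ of $\Q$.
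\end{cor}

\begin{proof}
The metric pulled back by $\Psi$ is within $Cc\varepsilon$ of that of $\M$ in $C^1$. The volume elements and tensor norms therefore agree to relative accuracy $Cc\varepsilon$, and the two Hessians of a function $F$ differ by at most $Cc\varepsilon|\nabla F|$. Since $\M$ has no boundary, $\mathcal N$ consists of the constants, and $\norm{\nabla F}_{L^2}^2\le C\HM(F)$. For small $c$, the two energies are within a factor $1\pm\varepsilon$ of each other, and so are $\tilde\Q$ and $\Q$. Combine this with Theorem \ref{main} on $\M$.
\end{proof}

\subsection{Nearest Neighbors}

The stencils in Theorem \ref{main} must be allowed to join distant points, even for equally spaced data on a segment.

\begin{prop}
Let $\M=\R^d$ with $d\in\{2,3\}$, let $N\ge3$, and put $p_i=(i/N,0,\dots,0)$ and $f_i=(i/N)^2$. If $\Hh\preceq2\Q$ is a sum of squares of stencils, each supported on $K\le N$ consecutive points, then
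\begin{equation*}
f^\top\Hh f\le C(K/N)^{d-1}f^\top\Q f.
\end{equation*}
In particular, nearest-neighbor stencils satisfy (\ref{goal}) with $\varepsilon\le1/2$ only if $K\ge cN$.
\end{prop}

\begin{proof}
The Sobolev inequality, applied to three well-separated design points, gives $f^\top\Q f\ge c$. Put $r=K/N$ and $a_j=(jr,0,\dots,0)$ for $0\le j\le1/r+1$. Assign each stencil to an $a_j$ within distance $r$ of all its points. Let $\chi$ be a smooth cutoff equal to 1 on the unit ball and supported in the ball of radius 2. For $k=0,\dots,4$, the function
\begin{equation*}
F_k(x)=\sum_{j\equiv k\ (\mathrm{mod}\ 5)}\chi\Big(\frac{x-a_j}r\Big)(x_1-jr)^2
\end{equation*}
has energy at most $Cr^{d-1}$. Every stencil annihilates affine functions, since $\Hh\preceq2\Q$. A stencil assigned to $a_j$ with $j\equiv k$ therefore takes the same value on $f$ as on $F_k$. Hence $f^\top\Hh f\le2\sum_k\HM(F_k)\le Cr^{d-1}$.
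\end{proof}

\subsection{Dimensionality}

The restriction $d\le3$ comes from the spline itself. For $d\ge4$, points have zero $W_2^2$ capacity: any data can be interpolated by smooth functions of arbitrarily small bending energy. The infimum corresponding to (\ref{Q}) is then zero, and no smoothing takes place. Theorem \ref{main} thus covers every dimension in which the Hessian penalty defines a smoothing spline.

\begin{thebibliography}{99}

\bibitem{ball} K. Ball. Markov chains, Riesz transforms and Lipschitz maps. \textit{Geom. Funct. Anal.} 2 (1992), 137--172.

\bibitem{bss} J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \textit{SIAM J. Comput.} 41 (2012), 1704--1721.

\bibitem{bcpt} E. Boman, D. Chen, O. Parekh and S. Toledo. On factor width and symmetric $H$-matrices. \textit{Linear Algebra Appl.} 405 (2005), 239--248.

\bibitem{ci} J. Carruth and A. Israel. The Sobolev extension problem on trees and in the plane. arXiv:2406.12097, 2024.

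\bibitem{dms} S. Demko, W. Moss and P. Smith. Decay rates for inverses of band matrices. \textit{Math. Comp.} 43 (1984), 491--499.

\bibitem{hlle} D. Donoho and C. Grimes. Hessian eigenmaps: locally linear embedding techniques for high-dimensional data. \textit{Proc. Natl. Acad. Sci. USA} 100 (2003), 5591--5596.

\bibitem{dlr} N. Dyn, D. Levin and S. Rippa. Numerical procedures for surface fitting of scattered data by radial functions. \textit{SIAM J. Sci. Statist. Comput.} 7 (1986), 639--659.

\bibitem{fil} C. Fefferman, A. Israel and G. K. Luli. Sobolev extension by linear operators. \textit{J. Amer. Math. Soc.} 27 (2014), 69--145.

\bibitem{fk} C. Fefferman and B. Klartag. An example related to Whitney extension with almost minimal $C^m$ norm. \textit{Rev. Mat. Iberoam.} 25 (2009), 423--446.

\bibitem{go} C. Geoga and M. O'Neil. Linear-cost polyharmonic spline interpolation of arbitrary degree. arXiv:2608.11462, 2026.

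\bibitem{israel} A. Israel. A bounded linear extension operator for $L^{2,p}(\R^2)$. \textit{Ann. of Math.} 178 (2013), 183--230.

\bibitem{kim} J. Kim. Hessian based smoothing splines for manifold learning. arXiv:2302.05025, 2023.

\bibitem{lrl} F. Lindgren, H. Rue and J. Lindstr\"om. An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. \textit{J. R. Stat. Soc. B} 73 (2011), 423--498.

\bibitem{npss} A. Naor, Y. Peres, O. Schramm and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \textit{Duke Math. J.} 134 (2006), 165--197.

\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \textit{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{planar} \textit{Planar Sobolev extension and trace}. Preprint, arXiv:2612.16956, 2026.

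\bibitem{sko} F. Sch\"afer, M. Katzfuss and H. Owhadi. Sparse Cholesky factorization by Kullback--Leibler minimization. \textit{SIAM J. Sci. Comput.} 43 (2021), A2019--A2046.

\bibitem{shv01} P. Shvartsman. On Lipschitz selections of affine-set valued mappings. \textit{Geom. Funct. Anal.} 11 (2001), 840--868.

\bibitem{shv14} P. Shvartsman. Sobolev $L^2_p$-functions on closed subsets of $\R^2$. \textit{Adv. Math.} 252 (2014), 22--113.

\bibitem{yz} Q. Ye and W. Zhi. Discrete Hessian Eigenmaps method for dimensionality reduction. \textit{J. Comput. Appl. Math.} 278 (2015), 197--212.

\end{thebibliography}

\end{document}
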